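# A Short Proof of Asymptotic Normality for Marginal Integration with Discrete and Continuous Regressors under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Camlong-Viot, Rodríguez-Póo and Vieu (2006), the asymptotic normality of marginal integration estimators in additive models with discrete and continuous regressors. As in that paper, the design density is known, the data are strongly mixing at an algebraic rate, and pairs of continuous regressors have bounded densities. One elementary inequality for characteristic functions reduces both parts of the theorem to the independent case, under a weaker mixing rate. No blocking, truncation or limit theorem for dependent variables is used. The printed statement needs repair. We correct three constants and make explicit two tacit conditions: the variance is evaluated at a Lebesgue point and, for the bias formula only, the integration stays away from the boundary of the support. Neither condition can simply be omitted.

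**Keywords:** Additive models, marginal integration, discrete regressors, strong mixing, characteristic functions

**AMS Codes:** 62G08, 62G20, 60F05

## 1 Introduction

This paper returns to a known limit theorem in order to simplify its proof. Marginal integration estimates a component of an additive regression function by averaging a multivariate smoother over the other coordinates (Newey, 1994; Tjøstheim and Auestad, 1994; Linton and Nielsen, 1995). Fan, Härdle and Mammen (1998) allowed discrete regressors with independent data, and Camlong-Viot, Sarda and Vieu (2000) studied time series. Camlong-Viot, Rodríguez-Póo and Vieu (2006), hereafter CRV, combined the two settings. Their main result, Theorem 1, gives normal limits for a continuous component and for a mixed one, at rates that depend only on the number of continuous arguments.

CRV split each estimator into two terms and control the variance of each with a covariance inequality for unbounded mixing variables. They then take the normal limit from Rio (2000, Theorem 4.2). Proofs that carry out this last step for kernel estimators usually follow one of two routes.

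The first uses large and small blocks (Robinson, 1983). Debbarh and Maillot (2008) follow it for marginal integration in continuous time. Schafgans and Zinde-Walsh (2026) give a recent instance, where unbounded responses also call for truncation. The second is Lindeberg's replacement method (Coulon-Prieur and Doukhan, 2000; El Machkouri, 2010; Neumann, 2013). The work closest to ours is of this kind. Bardet, Doukhan, Lang and Ragache (2008, Lemma 3) reduce the effect of dependence to a sum of covariances between complex exponentials. They apply this to kernel density estimators under other dependence coefficients.

We start from that same sum and cut the past once, at a single lag. The distant past enters through a variable of modulus one, so the definition of strong mixing controls it. The recent past is negligible because two observations seldom fall in the same kernel window. A similar division is familiar from Poisson approximation (Chen, 1975). We apply it to the whole estimator, written as one average, and so treat both components together. The variance of a dependent sum is never computed, and the only central limit theorem needed is Lyapunov's. For the bias we use the cancellation of nuisance components peculiar to the internally normalized smoother, as do CRV and Hengartner and Sperlich (2005). Our contribution is the shortened argument and the corrected statement.

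Theorem 1 of CRV is false if read literally, so what we prove is its corrected form. The limit centered at the expectation holds under their assumptions at every Lebesgue point of the variance function. The bias formula requires a boundary condition as well. Their separate root-$n$ results, Theorems 2 and 3, are not considered here.

Section 2 presents the model, the assumptions and the theorem. Section 3 shows by example why the corrections are needed. The proof is in the Appendix.

## 2 Additive Regression with Mixed Regressors

Let $(X_j,Y_j)_{j\ge1}$ be strictly stationary, with $X_j=(X_{1j},X_{2j},X_{3j},X_{4j})$. The first and third regressors are continuous, of dimensions $p_1$ and $p_2$. The second and fourth are discrete. The model is

$$
Y_j=m(X_j)+\epsilon_j,\qquad m(x)=\omega+m_1(x_1)+m_2(x_2)+m_{34}(x_3,x_4),\qquad E(\epsilon_j\mid X_j)=0. \tag{1}
$$

The mixing coefficient $\alpha(s)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $r$, all events $A$ determined by the observations up to time $r$, and all events $B$ determined by those from time $r+s$ on.

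Continuous coordinates carry Lebesgue measure. Discrete coordinates carry counting measure and the discrete topology. Shifts and derivatives act on continuous coordinates only. Let $f$ be the joint density of the regressors and $\mathcal X$ its support. The pilot smoother is the internal estimator of Jones, Davies and Park (1994),

$$
\hat m_n(x)=\frac1n\sum_{j=1}^n\frac{Y_j}{f(X_j)}\,
\frac{1}{h_1^{p_1}}K\Big(\frac{x_1-X_{1j}}{h_1}\Big)\mathbb I(x_2=X_{2j})\,
\frac{1}{h_3^{p_2}}L\Big(\frac{x_3-X_{3j}}{h_3}\Big)\mathbb I(x_4=X_{4j}). \tag{2}
$$

Fix probability densities $q_1,q_2,q_{34}$. To cover both parts of the theorem at once, write $x=(u,v)$ and $X_j=(U_j,V_j)$ as follows.

| Case | $u$ | $v$ | $g$ | $q_U$ | $q_V$ | $(H,h,p)$ |
|---|---|---|---|---|---|---|
| (i) | $x_1$ | $(x_2,x_3,x_4)$ | $m_1$ | $q_1$ | $q_2q_{34}$ | $(K,h_1,p_1)$ |
| (ii) | $(x_3,x_4)$ | $(x_1,x_2)$ | $m_{34}$ | $q_{34}$ | $q_1q_2$ | $(L,h_3,p_2)$ |

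In either case $m(u,v)=g(u)+g^*(v)$ for some function $g^*$. The centered component at a point $u_0$ and its estimator are

$$
\begin{aligned}
\eta(u_0)&=g(u_0)-\int g\,q_U,\\
\hat\eta(u_0)&=\int\hat m_n(u_0,v)q_V(v)\,dv-\iint\hat m_n(u,v)q_U(u)q_V(v)\,du\,dv.
\end{aligned} \tag{3}
$$

These are CRV's $\eta_1,\hat\eta_1$ in case (i) and $\eta_{34},\hat\eta_{34}$ in case (ii). We number the assumptions as they do.

**(H.1)** $m_1$ and $m_{34}$ are of class $C^k$, $k\ge1$, on the supports of their regressors.

**(H.2)** $\alpha(s)=O(s^{-a})$ with $a>1+2k/p$. The pairs $(X_{1i},X_{1j})$ and $(X_{3i},X_{3j})$ have densities bounded uniformly in $i\ne j$.

**(H.3)** $q_1,q_2,q_{34}$ are bounded, and $q_1,q_{34}$ are of class $C^k$ on the supports of their regressors.

**(H.4)** $K$ and $L$ are bounded, have compact support and have integral one. Their moments of multi-index $\nu\neq0$ vanish whenever all entries of $\nu$ are less than $k$.

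**(H.5)** $h_1=c\,n^{-1/(2k+p_1)}$ and $h_3=c\,n^{-1/(2k+p_2)}$, with $c>0$.

**(H.6)** $\mathcal X$ is compact, and on it $f$ is bounded and bounded away from zero.

**(H.7)** $\sigma_0^2(x)=\operatorname{Var}(Y_j\mid X_j=x)$ is continuous on $\mathcal X$.

**(H.8)** For some $\beta>2$ and $M<\infty$, $E(|Y_iY_j|^{\beta/2}\mid X_i,X_j)\le M$ for all $i,j$, including $i=j$.

These follow from the assumptions of CRV's Theorem 1. In particular, their (H.2b) asks for the faster rate $a>\frac{2\beta}{\beta-2}\big(\frac{2k}{p}+2\big)$. They write the conditioning in (H.8) simply as "given $X$". Conditioning on all the regressors implies our version, and Remark 1 in the Appendix covers the weakest reading.

Put $G=(\sigma_0^2+m^2)/f$ on $\mathcal X$ and $G=0$ elsewhere. This function is bounded. Define

$$
S(u)=\int G(u,v)\,q_V(v)^2\,dv,\qquad
\mathcal D=\frac1{k!}\sum_{l=1}^p\Big(\int z_l^kH(z)\,dz\Big)\frac{\partial^k}{\partial u_l^k}. \tag{4}
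$$

Recall that $u_0$ is a *Lebesgue point* of $S$ if $\int_{|z|\le1}|S(u_0-\varepsilon z)-S(u_0)|\,dz\to0$ as $\varepsilon\to0$. The boundary condition says that (3) evaluates the smoother only at interior points:

**(I)** $(\{u_0\}\cup\operatorname{supp}q_U)\times\operatorname{supp}q_V$ lies in the interior of $\mathcal X$.

Almost every point is a Lebesgue point of $S$. If $f$ is continuous on $\mathcal X$, then every point satisfying (I) is one, because $S$ is continuous there by dominated convergence.

**Theorem 1** *In case (i) or case (ii), assume (H.1)–(H.8) and let $u_0$ be a Lebesgue point of $S$. Then*

$$
\sqrt{nh^p}\,\big(\hat\eta(u_0)-E\hat\eta(u_0)\big)\to_d\mathcal N(0,\tau^2),\qquad \tau^2=S(u_0)\int H^2. \tag{5}
$$

*If (I) also holds, then*

$$
\sqrt{nh^p}\,\big(\hat\eta(u_0)-\eta(u_0)\big)\to_d\mathcal N(b,\tau^2),\qquad
b=c^{\,k+p/2}\Big\{(-1)^k\mathcal Dg(u_0)-\int g\,\mathcal Dq_U\Big\}. \tag{6}
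$$

The two cases of (6) are parts i) and ii) of CRV's theorem, with three changes to the constants:

- The integral in $b$ has a minus sign, where CRV print a plus.
- The bias carries the factor $\sqrt{nh^p}\,h^k=c^{k+p/2}$, which equals one only when $c=1$.
- The variance in case (ii) does not carry their additional factor $f_4(x_4)=P(X_{4j}=x_4)$.

Some restriction on $u_0$ is unavoidable. The assumptions allow $f$ to be altered on the null set $\{u=u_0\}$, which changes $S(u_0)$ while leaving the estimator almost surely unchanged. A boundary condition is used tacitly by CRV in the identity $\tilde m_n=m_1+C_n$ of their Appendix, which requires the smoothed weight to have total mass one on the support.

## 3 An Example: The Constants and the Boundary

Take independent observations with $k=2$, $p_1=1$, $c=1$ and $\omega=m_2=m_{34}=0$. Let the regressors be uniform on $[0,1]\times\{0,1\}\times[0,1]^{p_2}\times\{0,1\}$, with independent standard normal errors. Let $K$ be a continuous, symmetric, compactly supported probability density with variance $\mu>0$, and let $L$ be a product of copies of $K$. With weights that are smooth on the support, all the assumptions of CRV hold. The expectations below are exact for large $n$, by (13) and (14) in the Appendix.

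*The sign.* In case (i), assume (I) and let $m_1(x_1)=x_1^2-1/3$. Smoothing adds the constant $\mu h_1^2$ to $m_1$, and the subtraction in (3) removes it. Thus $E\hat\eta=\eta$, and the limit has mean zero, as in (6). The formula with a plus sign gives $2\mu$.

*The variance.* In case (ii), assume (I) and let $m_1=0$. The estimator is an average of independent variables, and $G=4$ on $\mathcal X$. Its limit law has variance $4\int L^2\int(q_1q_2)^2$. The printed formula gives half of this.

*The boundary.* In case (i), let $m_1(x_1)=x_1-1/2$. Let $q_1$ be smooth, symmetric about $1/2$ and supported inside $(0,1)$. Take $q_{34}$ proportional to $\prod_l\{x_{3l}(1-x_{3l})\}^r$ on $[0,1]^{p_2}\times\{0,1\}$ and zero elsewhere. For $0<u_0<1$,

$$
E\hat\eta(u_0)=\rho_n\,\eta(u_0),
$$

where $\rho_n$ is the mass of $q_{34}$ that remains on the support after smoothing. The lost mass comes from a boundary strip of width of order $h_3$, so $1-\rho_n\asymp h_3^{r+1}$. For $u_0\ne1/2$, the normalized bias therefore has exact order

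$$
n^{2/5-(r+1)/(4+p_2)}.
$$

This diverges for the uniform weight, $(r,p_2)=(0,1)$. It also diverges for $(r,p_2)=(4,9)$, although $q_{34}$ is then $C^{k+1}$ on the whole space. So without a boundary condition, (6) can fail for every finite $b$.

## Appendix

### Proof of Theorem 1

Write $\delta=h^p$, and let $C$ denote constants that do not depend on $n$ or on the time indices. By (H.5), $n$ is a constant multiple of $\delta^{-(1+2k/p)}$, and $n\delta\to\infty$.

The product kernel in (2) factors as $\kappa(u,U_j)\lambda(v,V_j)$, and each factor integrates to one in either argument. The smoothed weights

$$
\tilde q_U(u)=\int\kappa(u',u)q_U(u')\,du',\qquad \tilde q_V(v)=\int\lambda(v',v)q_V(v')\,dv'
$$

have integral one and are bounded in $L^1$ and $L^\infty$, uniformly in $n$. Substituting (2) into (3) gives

$$
\hat\eta(u_0)=\frac1n\sum_{j=1}^nZ_j,\qquad
Z_j=\frac{Y_j}{f(X_j)}\big\{\kappa(u_0,U_j)-\tilde q_U(U_j)\big\}\tilde q_V(V_j). \tag{7}
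$$

Hence $|Z_j|\le C|Y_j|D_j$, where $D_j=1+|\kappa(u_0,U_j)|\le C/\delta$. The continuous parts of $U_j$ and of $(U_i,U_j)$, $i\ne j$, have bounded densities. Bounding any indicator in $\kappa$ by one and integrating, we get $ED_j\le C$ and $ED_iD_j\le C$. Conditioning on the regressors and using (H.8) then gives

$$
E|Z_j|\le C,\qquad E|Z_iZ_j|\le C\quad(i\ne j),\qquad E|Z_j|^\beta\le C\delta^{1-\beta}. \tag{8}
$$

Put $W_j=\sqrt{\delta/n}\,Z_j$. We shall establish three facts, the last under (I):

$$
Ee^{\mathrm it(W_1+\dots+W_n)}-\big(Ee^{\mathrm itW_1}\big)^n\to0\quad\text{for every real }t, \tag{9}
$$

$$
n\operatorname{Var}W_1\to\tau^2, \tag{10}
$$

$$
\sqrt{n\delta}\,\big(EZ_1-\eta(u_0)\big)\to b. \tag{11}
$$

They imply the theorem. Indeed, (8) gives

$$
nE|W_1-EW_1|^\beta\le C(n\delta)^{1-\beta/2}\to0.
$$

By (10) and Lyapunov's theorem, a sum of $n$ *independent* copies of $W_1-EW_1$ converges in law to $\mathcal N(0,\tau^2)$. (If $\tau=0$, use Chebyshev's inequality.) Centering multiplies both terms of (9) by the same number of modulus one. Hence $\sum_j(W_j-EW_j)$ has the same limit, which is (5). Adding (11) gives (6).

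### Proof of (9)

Write $\operatorname{Cov}(A,B)=EAB-EA\,EB$, also for complex variables. If $A$ and $B$ are bounded by one and depend on a past and a future that are $\ell$ steps apart, then $|\operatorname{Cov}(A,B)|\le16\alpha(\ell)$ (Ibragimov, 1962). We recall why. For real variables, replacing $A$ by the $\pm1$-valued sign of $E(B\mid A)-EB$ cannot decrease the absolute covariance. The same can then be done for $B$. The covariance of two such signs is four times that of two indicators, so it is at most $4\alpha(\ell)$. Real and imaginary parts account for the other factor four.

Let $T_j=t(W_1+\dots+W_j)$, with $T_j=0$ for $j\le0$, and let $\psi=Ee^{\mathrm itW_1}$. Telescoping gives

$$
Ee^{\mathrm iT_n}-\psi^n=\sum_{j=1}^n\psi^{n-j}\operatorname{Cov}\big(e^{\mathrm iT_{j-1}},e^{\mathrm itW_j}\big).
$$

For any integer $\ell\ge1$, the $j$th covariance equals

$$
\operatorname{Cov}\big(e^{\mathrm iT_{j-\ell}},\,e^{\mathrm itW_j}\big)
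+\operatorname{Cov}\big(e^{\mathrm iT_{j-1}}-e^{\mathrm iT_{j-\ell}},\,e^{\mathrm itW_j}-1\big).
$$

The first term has modulus at most $16\alpha(\ell)$. By $|e^{\mathrm iy}-e^{\mathrm iy'}|\le|y-y'|$ and (8), the second has modulus at most

$$
t^2\sum_{\max(0,\,j-\ell)<i<j}\big(E|W_iW_j|+E|W_i|\,E|W_j|\big)\le Ct^2\ell\delta/n.
$$

Since $|\psi|\le1$, it follows that

$$
\big|Ee^{\mathrm iT_n}-\psi^n\big|\le16\,n\,\alpha(\ell)+Ct^2\ell\delta. \tag{12}
$$

By (H.2) we can choose $\theta<1$ with $a\theta>1+2k/p$. With $\ell=\lceil\delta^{-\theta}\rceil$, both terms tend to zero.

### Proof of (10)

By (8), $n\operatorname{Var}W_1=\delta EZ_1^2+O(\delta)$. Moreover,

$$
\delta EZ_1^2=\delta\int\{\kappa(u_0,u)-\tilde q_U(u)\}^2S_n(u)\,du,\qquad
S_n(u)=\int G(u,v)\tilde q_V(v)^2\,dv.
$$

The function $\tilde q_V$ is the convolution of $q_V\in L^2$ with an approximate identity, so $\tilde q_V\to q_V$ in $L^2$. As $G$ is bounded, $S_n$ converges uniformly to the bounded function $S$.

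Now expand the square. The two terms containing $\tilde q_U$ contribute $O(\delta)$, since $\tilde q_U$ is bounded while $\kappa(u_0,\cdot)$ and $\tilde q_U$ are bounded in $L^1$. The remaining term is

$$
\int H(z)^2S_n(u_0-hz)\,dz.
$$

It tends to $S(u_0)\int H^2$, because $u_0$ is a Lebesgue point and $H$ is bounded with compact support.

### Proof of (11)

The density $f$ cancels when we take the expectation in (7):

$$
EZ_1=\iint_{\mathcal X}\{g(u)+g^*(v)\}\{\kappa(u_0,u)-\tilde q_U(u)\}\,\tilde q_V(v)\,du\,dv. \tag{13}
$$

The set in (I) is compact and the kernels have compact support. So, for large $n$, the product of the last two factors vanishes outside $\mathcal X$, and we may integrate over the whole space. The middle factor has integral zero, which removes $g^*$. The last factor has integral one. Thus

$$
EZ_1=\bar g(u_0)-\int\bar g\,q_U,\qquad \bar g(u)=\int H(z)\,g(u-hz)\,dz. \tag{14}
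$$

By Taylor's formula and (H.4), $\bar g=g+(-h)^k\mathcal Dg+o(h^k)$ uniformly on the compact set $\{u_0\}\cup\operatorname{supp}q_U$. Integration by parts gives $(-1)^k\int q_U\,\mathcal Dg=\int g\,\mathcal Dq_U$, with no boundary terms by (I). Therefore

$$
EZ_1-\eta(u_0)=h^k\Big\{(-1)^k\mathcal Dg(u_0)-\int g\,\mathcal Dq_U\Big\}+o(h^k).
$$

Since $\sqrt{n\delta}\,h^k=c^{k+p/2}$, this proves (11) and completes the proof of Theorem 1. $\square$

### Other readings of the assumptions

The following remarks are not needed for Theorem 1.

**Remark 1.** Under CRV's mixing rate, it is enough to assume (H.8) for $i=j$. Only the middle bound in (8) is affected. We have $E|Y_i|^\beta D_iD_j\le C/\delta$, so Hölder's inequality for the measure $D_iD_j\,dP$ gives $E|Z_iZ_j|\le C\delta^{-2/\beta}$. The last term of (12) becomes $Ct^2\ell\delta^{1-2/\beta}$. Both terms then tend to zero for $\ell=\lceil\delta^{-(\beta-2)/(2\beta)}\rceil$.

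**Remark 2.** Formula (13) also handles smooth weights that reach the boundary. In place of (I), suppose that $\mathcal X=\mathcal U\times\mathcal V$ and that $u_0$ is interior to $\mathcal U$. Suppose also that $q_U,q_V$ vanish off $\mathcal U,\mathcal V$ and are $C^k$ on the whole space. Then $\tilde q_U=q_U+h^k\mathcal Dq_U+o(h^k)$ uniformly, and $\int_{\mathcal U}\mathcal Dq_U=0$. Together with the expansion of $\bar g(u_0)$, this turns (13) into

$$
EZ_1=\rho_n\big\{\eta(u_0)+b/\sqrt{n\delta}\big\}+o(h^k),\qquad \rho_n=\int_{\mathcal V}\tilde q_V.
$$

The same expansion for $\tilde q_V$ gives $\rho_n=1+o(h_*^k)$, where $h_*$ is the other bandwidth. By (5), conclusion (6) then holds if and only if $(\rho_n-1)\eta(u_0)=o(h^k)$. In particular it holds when $p_1=p_2$. The last example of Section 3 shows that it can fail otherwise.
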